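# Missing Levels in the Critical Rosenzweig-Porter Matrix Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We erase the eigenvalues and the diagonal matrix elements that lie in a bounded energy interval, and ask what can be recovered from the rest. The setting is any local large-$N$ limit of the critical Gaussian Rosenzweig-Porter model at the band center. For real and for complex matrices, at every coupling, exactly three quantities can be recovered: the number of erased eigenvalues, the number of erased diagonal elements, and the difference of their sums. In particular, the diagonal and the other levels locate a single missing level exactly. For complex matrices we also show that only the difference of the two numbers survives when the diagonal is known up to GUE noise, and that the spectrum alone determines nothing.

## I. Introduction

The spectra of the Gaussian random matrix ensembles are very stiff. In the bulk limit, the levels outside a bounded interval determine how many levels lie inside, and determine nothing else [1–3]. This is called number rigidity. Uncorrelated levels have no such property. Ghosh and Peres [4] found a stronger one for the zeros of a Gaussian entire function, where the sum of the missing points is determined as well.

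The Rosenzweig-Porter (RP) model [5] interpolates between correlated and uncorrelated levels. We take its critical scaling and measure energies in units of the mean level spacing at the band center. The probability density of the $N\times N$ matrix $H$ is then

$$
{\cal P}(H)\propto\exp\Big(-\frac{\pi}{N^2}\sum_jH_{jj}^2-\frac{\beta}{2t}\sum_{j<k}|H_{jk}|^2\Big),\qquad t=\frac1{2\pi c}. \tag{1}
$$

Here $H$ is real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$), and $c>0$ is fixed. For $\beta=2$ the two-level function is known exactly [6]. It approaches that of the Gaussian unitary ensemble (GUE) as $c\to0$.

Altland, Janssen and Shapiro [7] expanded this function in the strictly off-diagonal part of $H$. They split it into a term $R_1$, which describes diagonal elements broadened by $\Gamma=\pi t$, and a term $R_2$, which describes fluctuations at fixed diagonal. The lowest diagram for $R_2$ is absent because their perturbation has no diagonal. As a result, their formula gives $R_2\simeq3/(2\pi^2c^2s^4)$ at large separation $s$. At fixed diagonal the spectrum thus appears far stiffer than that of the GUE, although its compressibility is Poissonian. This suggests a question: what does the diagonal reveal about missing levels?

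We call the elements $a_j=H_{jj}$ *sites*, and denote the sets of sites and levels by ${\cal A}$ and $\Lambda$. A *local limit* is a subsequential limit in distribution of the pair $({\cal A},\Lambda)$ as $N\to\infty$, in the vague topology. Such limits exist, and in each of them ${\cal A}$ is a Poisson process of unit density. We do not need uniqueness of the limit.

Fix a bounded open interval $I$. Let it contain $n$ levels and $m$ sites, and put

$$
T=\sum_{\lambda\in\Lambda\cap I}\lambda-\sum_{a\in{\cal A}\cap I}a .
$$

Two measures are *equivalent* if they have the same null sets. We prove the following for every $c>0$ and every local limit.

**A** ($\beta=1,2$). *The sites and levels outside $I$ almost surely determine $n$, $m$ and $T$. Given these exterior data, the law of the interior is equivalent to Lebesgue measure on*

$$
\Big\{(\lambda,a)\in I^n\times I^m:\ \sum_k\lambda_k-\sum_ja_j=T\Big\}.
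$$

For $\beta=2$ the same matrix is often written $H=B+W$. Here $W$ is a GUE matrix whose entries, including the diagonal ones, have variance $t$, and $B$ is an independent Gaussian diagonal matrix. Let ${\cal B}$ be the set of diagonal entries of $B$.

**B** ($\beta=2$). *The points of ${\cal B}$ and $\Lambda$ outside $I$ almost surely determine $\#(\Lambda\cap I)-\#({\cal B}\cap I)$. The conditional law of the interior is equivalent to that of two independent Poisson processes on $I$, conditioned on this difference.*

**C** ($\beta=2$). *Given only the levels outside $I$, the law of the levels inside is equivalent to that of a Poisson process on $I$.*

For complex matrices, therefore, neither ${\cal A}$ nor $\Lambda$ is number rigid by itself, yet each becomes so in the presence of the other. At finite $N$ one can of course recover $n$ by counting, and $T$ from the trace. These identities use the whole band, and statement C shows that they need not survive the local limit.

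## II. Self-Energy Analysis

Write $H={\rm diag}(a_j)+V$, with $V_{jj}=0$ and $\langle|V_{jk}|^2\rangle=t$. The $a_j$ have density $N^{-1}p(a/N)$, where $p(x)=e^{-\pi x^2}$. For a finite set $\xi$ and ${\rm Im}\,z=\eta>0$, let

$$
g_\xi(z)=\sum_{y\in\xi}\frac1{y-z}.
$$

Constants $C$ may depend on $t$ and on fixed intervals, but not on $N$. "Tight" means bounded in probability as $N\to\infty$. The analysis rests on two standard facts.

i) Let $M$ be the minor of $H$ without row and column $j$, and let $\nu=\{\nu_l\}$ be its spectrum. Expand the removed column in the eigenbasis of $M$. The squared moduli $w_l$ of its components are independent of each other, of $M$ and of $a_j$. Their density is proportional to $w^{\beta/2-1}e^{-\beta w/2t}$. Schur's formula gives

$$
\det(H-z)=(a_j-F(z))\det(M-z),\qquad F=z+\Sigma,\qquad \Sigma(z)=\sum_l\frac{w_l}{\nu_l-z}. \tag{2}
$$

Hence

$$
[(H-z)^{-1}]_{jj}=\frac1{a_j-F},\qquad g_\Lambda-g_\nu=\frac{F'}{a_j-F}, \tag{3}
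$$

with ${\rm Im}\,F\ge\eta$ and $|F'|\le{\rm Im}\,F/\eta$.

ii) If $Y$ is a function of $H$, and $Y^{(j)}$ is any function of the $j$th minor, then ${\rm Var}\,Y\le\sum_j\langle|Y-Y^{(j)}|^2\rangle$. This is the Efron-Stein inequality [8] for the independent blocks $(a_j,V_{j1},\dots,V_{j,j-1})$.

Averaging (3) over $a_j$ gives $\langle g_\Lambda\rangle=\langle\sigma(F/N)\rangle$, where $\sigma(w)=\int p(x)\,dx/(x-w)$. In the upper half plane $\sigma$ is bounded, ${\rm Im}\,\sigma\le\pi$, and $\sigma(w)\to i\pi$ as $w\to0$. The resulting bounds also hold for minors, so $\langle{\rm Im}\,F\rangle\le\eta+\Gamma$. Using ii) and $\int da\,|a-F|^{-2}=\pi/{\rm Im}\,F$, we find

$$
\langle{\rm Im}\,g_\Lambda\rangle\le\pi,\qquad|\langle g_\Lambda\rangle|\le C,\qquad{\rm Var}\,g_\Lambda\le\pi\frac{\eta+\Gamma}{\eta^2}. \tag{4}
$$

The same proof covers the minors and ${\cal A}$. Up to factors $1+o(1)$, it also applies if $t$ is decreased or the variance of the diagonal is changed by a bounded amount.

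Independence of the $w_l$ gives $\langle|\Sigma-tg_\nu|^2\rangle\le2\pi t^2/\eta$. Thus $F(z)$ is bounded in mean square, and so $\langle g_\Lambda\rangle\to i\pi$. The same holds for $g_\nu$ and $g_{\cal A}$. For $\eta\ge1$ it follows that

$$
\limsup_N\langle|\Sigma-i\Gamma|^2\rangle\le\frac C\eta,\qquad\limsup_N\langle|\Sigma'|^2\rangle\le\frac C{\eta^3}. \tag{5}
$$

The first bound holds down to $\eta=1/2$, and the second follows from Cauchy's formula on a circle of radius $\eta/2$.

By (4) the mean level density is at most one, so local limits exist. Minami's estimate, in the form of Eq. (1.4) of [9], applies at fixed $V$. It states that the number $k$ of levels in an interval $J$ obeys $\langle k(k-1)\rangle\le|J|^2$. The limiting levels are therefore simple.

We now compare the spectrum with the broadened diagonal of [7]:

$$
X(z)=g_\Lambda(z)-g_{\cal A}(z+i\Gamma).
$$

By (3), restoring site $j$ changes this quantity by

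$$
X-X^{(j)}=\frac1{a_j-F}\Big[\Sigma'+\frac{\Sigma-i\Gamma}{a_j-z-i\Gamma}\Big].
$$

Put $z_k=i2^k$ for $k\ge1$. By (5),

$$
|z_k^2(X-X^{(j)})(z_k)|\le\frac{2^{k/2}\,U_k}{|a_j-F(z_k)|},\qquad\limsup_N\langle U_k^2\rangle\le C,
$$

where $U_k$ does not depend on $a_j$. For $k\le l$, Hölder's inequality with exponents $4/3$ and $4$ gives

$$
\int\frac{2^{(k+l)/2}\,da}{|a-F(z_k)|\,|a-F(z_l)|}\le C\,2^{(k+l)/2}\,2^{-k/4}\,2^{-3l/4}=C\,2^{-(l-k)/4}.
$$

Moreover $\langle X\rangle\to0$. Applying ii), we obtain for every finite set $S$ of positive integers

$$
\limsup_N\Big\langle\Big|\sum_{k\in S}z_k^2X(z_k)\Big|^2\Big\rangle\le C\sum_{k,l\in S}2^{-|k-l|/4}\le C\,|S|. \tag{6}
$$

To pass to a local limit we introduce, for $\xi={\cal A}$ or $\Lambda$ and $R\ge1$,

$$
g^R_\xi(z)=i\pi+\sum_{y\in\xi}\Big[\frac1{y-z}-\frac1{y-iR}\Big]. \tag{7}
$$

The summand is continuous and $O(y^{-2})$, and the mean density is at most one. These sums therefore converge in distribution jointly with the configuration.

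At finite $N$ we have $g^R_\xi(z)-g_\xi(z)=i\pi-g_\xi(iR)$, whose mean square is at most $C/R+o(1)$. By Fatou's lemma, the sums (7) in the local limit converge in mean square as $R\to\infty$, with error $O(R^{-1/2})$ in norm. This defines $g_\xi$ as a function of the limiting configuration, and (6) remains valid for it. Likewise $\sum_\Lambda R/(\lambda^2+R^2)\to\pi$, so $\Lambda$ is almost surely infinite.

Omitting finitely many points from (7) simply removes their terms $1/(y-z)$ from the limit. The exterior of $I$ therefore determines

$$
Y_k=z_k^2\big[g_{\Lambda\setminus I}(z_k)-g_{{\cal A}\setminus I}(z_k+i\Gamma)\big].
$$

Expanding the omitted terms in $1/z_k$ gives

$$
Y_k=(n-m)z_k+T+i\Gamma m+z_k^2X(z_k)+O\big((n+m)2^{-k}\big). \tag{8}
$$

Both $n$ and $m$ have finite second moments by (4). The first term of (8) cancels in $2Y_k-Y_{k+1}$, and (6) yields the sum rules

$$
n-m=\lim_{k\to\infty}\frac{Y_k}{z_k},\qquad
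T+i\Gamma m=\lim_{K\to\infty}\frac1K\sum_{k=1}^K(2Y_k-Y_{k+1}). \tag{9}
$$

Both limits hold in mean square, the second with mean square error $O(1/K)$. Since $\Gamma>0$, this proves the first half of A.

Equation (9) is a local trace formula in which every site enters with the complex energy $a_j-i\Gamma$. Its real part recovers $T$, and its imaginary part counts the missing sites. We note two consequences.

- The interval does not appear in the prescription. If the diagonal is known and finitely many levels are lost at unknown positions, (9) converges in probability to their number and their sum. A single lost level is thus both detected and located.
- Data in $[-L,L]$ suffice for a mean square error $O(1/\log L)$. Take $R=\sqrt L$ and $K=\lfloor\frac1{10}\log_2L\rfloor$, and truncate (7) at $|y|=L$. By (4) at $z=iL$, truncation costs $O(R/L)$ in norm. Each $Y_k$ then changes by $O(4^KL^{-1/4})=O(L^{-1/20})$.

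## III. Completeness of the Sum Rules

We next show that every rearrangement of the interior which respects (9) can occur. Let $P$ be the law of the local limit, and let $P_N$ be the laws converging to it.

A *move* ${\cal R}$ assigns to each configuration a countable, possibly empty, set of outcomes. We write ${\cal R}^{-1}U$ for the set of configurations with an outcome in $U$. The move is *admissible* if ${\cal R}^{-1}Z$ is $P$-null whenever $Z$ is. Compositions and countable unions of admissible moves are admissible.

Admissibility can be tested at finite $N$. Suppose that ${\cal R}^{-1}U$ is open whenever $U$ is open, that $P'_N$ also converges to $P$, and that

$$
P_N({\cal R}^{-1}U)\le K\,P'_N(U)^{1/2}+\epsilon \tag{10}
$$

for all open $U$ and all large $N$. Then $P({\cal R}^{-1}Z)\le\epsilon$ for every null set $Z$.

Indeed, weak convergence gives $P({\cal R}^{-1}U)\le KP(\bar U)^{1/2}+\epsilon$. An open set is an increasing union of open sets whose closures it contains, so the bar may be dropped. It remains to cover $Z$ by open sets of arbitrarily small measure. The openness hypothesis holds in all our applications, since points are selected by open conditions and the outcomes depend continuously on them.

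We also need bounds on the product $\Pi(x;\xi)=\prod_{y\in\xi}|y-x|/|y-i|$. For $x$ in a bounded set,

$$
\log\Pi(x;\xi)\le C|g_\xi(i)|,\qquad
\log\Pi(x;\xi)\ge-C_\delta|g_\xi(i)|\quad\text{if }{\rm dist}(x,\xi)\ge\delta. \tag{11}
$$

To see this, write the square of each factor as $1+u_y$, with $u_y=(x^2-1-2xy)/(1+y^2)$. Both $|\sum u_y|$ and $\sum u_y^2$ are at most $C|g_\xi(i)|$. Now use $\log(1+u)\le u$, and $\log(1+u)\ge u-C_\delta u^2$ when $1+u$ is bounded away from zero.

### Moving two sites

*For fixed $h$, displacing one site by $h$ and another by $-h$ is admissible.*

We may assume that the old and new positions lie in a fixed interval $(-L_0,L_0)$. Take $L>L_0$ and condition on the set of indices with $|a_j|<L$. Let $A$ be the corresponding $r\times r$ block of $H$, with diagonal $d$ and spectrum $\alpha$. Only $r\ge2$ matters.

The Gaussian block coupling $A$ to the rest is invariant under unitary, or orthogonal, rotations. Hence the conditional law of $\Lambda$ and of the remaining sites depends on $A$ only through $\alpha$. It suffices to displace $d$ at fixed $\alpha$.

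By the Schur-Horn theorem [10], for both values of $\beta$, a pair $(d,\alpha)$ is realized by a matrix precisely when

$$
\sum_jd_j=\sum_j\alpha_j,\qquad\sum_j|d_j-x|\le\sum_j|\alpha_j-x|\quad\text{for all real }x. \tag{12}
$$

As $N\to\infty$, the law of $r$ becomes Poissonian, and at fixed $r$ the density of $d$ tends uniformly to a constant on $(-L,L)^r$. We claim that in this limit $(d,\alpha)$ has a density $q_r$ on the hyperplane $\sum d_j=\sum\alpha_j$, positive almost everywhere on the set (12) with $d\in(-L,L)^r$.

Consider the polynomial map $A\mapsto(d,{\rm tr}A^2,\dots,{\rm tr}A^r)$. Its values are smooth coordinates for $(d,\alpha)$ wherever $\alpha$ is simple. By (12) its image has interior, and by Sard's theorem almost every point of the image is a regular value. The map therefore has full rank somewhere, hence almost everywhere, which gives the density. The implicit function theorem makes the density positive almost everywhere near each regular value in the image.

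It remains to check that the displaced diagonal obeys (12). The left side of the inequality is unchanged for $|x|\ge L_0$, and changes by at most $2|h|$ otherwise.

Pair the $l$th site above $L_0$ with the $l$th site below $-L_0$, as long as both belong to $A$. Let $D_l$ be their distance and $V_l$ their coupling. Deleting off-diagonal blocks cannot increase the trace norm of $A-x$. Keeping only these $2\times2$ blocks and the other diagonal entries, we obtain for $|x|<L_0$

$$
\sum_j|\alpha_j-x|-\sum_j|d_j-x|\ge\sum_l\Big(\sqrt{D_l^2+4|V_l|^2}-D_l\Big). \tag{13}
$$

For Poisson sites $D_l\sim2l$, so the right side diverges almost surely as $L\to\infty$. For large $L$ it exceeds $2|h|$ with probability close to one, and then $q_r$ is almost surely positive at every displaced point.

Given $\epsilon$, we can thus choose $L$ and then $K$ with the following property. For large $N$, outside an event of probability $\epsilon$, we have $r\le K$ and no allowed displacement lowers $q_r$ by more than a factor $K$. Translating $d$ and summing over at most $K^2$ pairs gives

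$$
P_N({\cal R}^{-1}U)\le2K^3P_N(U)+\epsilon .
$$

This implies (10) and proves the assertion.

### Moving a level and a site

*For fixed $h$, displacing a level $\lambda$ and a site, both by $h$, is admissible, provided the closed segment from $\lambda$ to $\lambda+h$ contains no other level.*

We take $h>0$, the other sign being symmetric. Fix a bounded open interval $J$ and $0<\delta<h$. Call a level $\lambda\in J$ *free* if $[\lambda-\delta,\lambda+h+\delta]$ contains no other level. By countable unions it suffices to treat free levels. We first restrict the site $a_j$ to $(-2L,-L)$, and call the restricted move ${\cal R}_L$.

Hold the minor $M$ fixed. By (2), the variables $(a_j,w)$ correspond bijectively to the spectra that interlace $\nu$. Taking residues and expanding at infinity gives

$$
w_l=\frac{\prod_k|\lambda_k-\nu_l|}{\prod_{l'\ne l}|\nu_{l'}-\nu_l|},\qquad
a_j=\sum\lambda_k-\sum\nu_l,\qquad
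2\sum w_l=\sum\lambda_k^2-\sum\nu_l^2-a_j^2 .
$$

These variables are affine functions of the coefficients of $\det(H-z)$. Their Jacobian is therefore proportional to the Vandermonde determinant $\Delta(\lambda)$. We obtain the familiar density for a bordered matrix (cf. [11]):

$$
\rho(\lambda|M)\propto\Delta(\lambda)\prod_{k,l}|\lambda_k-\nu_l|^{\beta/2-1}\exp\Big[-\frac\beta{4t}\Big(\sum\lambda_k^2-a_j^2\Big)\Big]p(a_j/N). \tag{14}
$$

Translating one $\lambda_k$ by $h$ performs exactly the desired move, as long as interlacing is preserved.

Suppose it is not preserved, so that $F$ has a pole in $[\lambda,\lambda+h]$. Then $F<a_j$ from this pole up to the next level, which is an interval of length at least $\delta$. The Poisson formula for the bounded harmonic function $\arg(F-a_j)$ reads

$$
\arg(F(i)-a_j)=\int_{F(x)<a_j}\frac{dx}{1+x^2}.
$$

The right side is bounded below in terms of $J$, $h$ and $\delta$. Since $a_j<-L$, this forces $|F(i)|\ge L/C$. That event is independent of $a_j$ and has probability at most $C/L^2$. The probability that interlacing fails for some site in $(-2L,-L)$ is thus at most $C/L$.

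Now fix $L$ and assume that interlacing is preserved. The move multiplies (14) by

$$
\frac{\Pi(\lambda+h;\Lambda\setminus\lambda)}{\Pi(\lambda;\Lambda\setminus\lambda)}
\left[\frac{\Pi(\lambda;\nu)}{\Pi(\lambda+h;\nu)}\right]^{1-\beta/2}e^{-\beta h(\lambda-a_j)/2t}\,(1+o(1)). \tag{15}
$$

By (11) and (4), the first quotient is bounded below in probability.

For $\beta=1$ the second quotient also requires a lower bound on ${\rm dist}(\lambda,\nu)$. At most one pole lies within $\delta$ of $\lambda$, since there is none in $[\lambda,\lambda+h]$ and any two poles enclose a level. In the identity

$$
a_j-{\rm Re}\,F(i)=\lambda+\sum_lw_l\Big[\frac1{\nu_l-\lambda}-\frac{\nu_l}{1+\nu_l^2}\Big],
$$

the other poles contribute at most $C_\delta\,{\rm Im}\,F(i)$ in modulus. The exceptional pole therefore obeys $w_l/|\nu_l-\lambda|\le C_\delta(L+|F(i)|)$. The number of poles near $J$ is tight and the weights are independent of them, so the smallest of their weights is bounded below in probability. This gives the required distance.

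These estimates hold simultaneously for all sites in $(-2L,-L)$. Indeed, the conditions imposed on $(M,w)$ are independent of $a_j$, and the mean number of such sites is at most $L$.

Choose a bounded interval containing all old and new positions. For suitable $K$, outside an event of probability $C/L+\epsilon$, it holds at most $K$ points of each kind, interlacing is preserved, and (15) exceeds $1/K$. Changing variables in (14) and summing over the chosen site and level gives

$$
P_N({\cal R}_L^{-1}U)\le K^3P_N(U)+C/L+\epsilon .
$$

By (10), $P({\cal R}_L^{-1}Z')\le C/L$ for every null set $Z'$.

Finally we remove the restriction on the site. Given a null set $Z$, let $Z'$ consist of $Z$ and of the configurations from which the two-site move reaches $Z$. This set is null. If displacing $\lambda$ together with some site leads into $Z$, then displacing it together with any other site leads into $Z'$. The interval $(-2L,-L)$ contains no site with probability $e^{-L}$. The probability of reaching $Z$ is thus at most $C/L+e^{-L}$ for every $L$, and so it vanishes.

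### The conditional law

Fix $n$ and $m$. The ordered interior coordinates $x$ range over an open convex set $O\subset\mathbb R^{n+m}$. Let $E$ be the space of translations that preserve $T$.

For $u\in E$, the move $x\to x+u$, defined when $x+u\in O$, is admissible. To realize it, first displace the levels that go up, starting from the highest. Then displace those that go down, starting from the lowest, and finally displace the sites. No levels cross. Use the same exterior site as the partner in every step. Since $u\in E$, that site returns to its original position.

Let $\tilde P$ be obtained from $P$ by redrawing $x$ uniformly on $(x+E)\cap O$. For a set $Z$ of configurations with the given $n$ and $m$, let $Z_u$ be the set carried into $Z$ by the move $u$. By Fubini's theorem, $\tilde P(Z)=0$ precisely when $P(Z_u)=0$ for almost all $u$.

Admissibility now shows that $P(Z)=0$ implies $\tilde P(Z)=0$. Conversely, let $\tilde P(Z)=0$, and choose a sequence $u\to0$ with $P(Z_u)=0$. Since the moves $-u$ are admissible, almost every point of $Z$ has $x-u\notin O$ along the whole sequence. As $O$ is open, $P(Z)=0$.

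Thus $P$ and $\tilde P$ are equivalent, and so are their conditional laws given the exterior. By (9), the exterior fixes $n$, $m$ and $T$. This completes the proof of A.

Conditioning further on the interior sites answers the question of the Introduction. Given the whole diagonal and the exterior levels, the number and the sum of the missing levels are determined, and nothing else is.

## IV. Results for a Hidden Diagonal

From now on $\beta=2$ and $H=B+W$, where the entries $b_j$ of $B$ have variance $N^2/2\pi-t$. Given $H$, they are independent Gaussians with mean $\kappa a_j$ and variance $\kappa t$, where $\kappa=1-2\pi t/N^2$. In the local limit, ${\cal B}$ therefore arises from ${\cal A}$ by Gaussian displacements of variance $t$, independent of each other and of $({\cal A},\Lambda)$.

Let $Q_N\to Q$ be the laws of $({\cal B},\Lambda)$. Adding a fixed constant to all $b_j$ changes their law by $O(N^{-1/2})$ in total variation. Hence $Q$ is translation invariant.

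The difference $g_{\cal A}-g_{\cal B}$ is a sum of independent terms of modulus at most $|W_{jj}|/(\eta|b_j-z|)$. Its variance is $O(\eta^{-3})$, and its mean tends to zero. After ${\cal A}$ is replaced by ${\cal B}$, we therefore still have $z_kX(z_k)\to0$. The first sum rule in (9) survives, which proves the first half of B.

Let $Z$ be $Q$-null, and let $Z^*$ be the set of pairs $({\cal A},\Lambda)$ that give $Z$ positive conditional probability. Then $Z^*$ is $P$-null. It is also invariant under displacement of one site, because shifted Gaussians are equivalent.

It follows that displacing one point of ${\cal B}$ is admissible for $Q$. By the second move of Sec. III, so is displacing one level without crossing. The last argument of that section now applies with $E=\mathbb R^{n+m}$, where $m$ counts points of ${\cal B}$. It gives:

(R) *Redrawing all positions in a bounded interval uniformly, at fixed numbers of points, turns $Q$ into an equivalent law.*

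It remains to change the numbers.

### Deleting a pair

*Deleting one level and one point of ${\cal B}$ is admissible for $Q$.*

We may require both to lie in a bounded open interval $J$. Order the $b_j$ and the $\lambda_k$ increasingly, and let $\varphi$ be the centered Gaussian density of variance $t$. The levels have the conditional density [12]

$$
\rho_N(\lambda|b)=\frac{\Delta(\lambda)}{\Delta(b)}\det[\varphi(\lambda_k-b_j)] .
$$

By the Karlin-McGregor formula [13], the determinant equals $\prod_k\varphi(\lambda_k-b_k)$ times the probability that independent Brownian bridges from $b_k$ to $\lambda_k$, of duration $t$, never meet. Ignoring the $k$th bridge increases this probability. With a superscript denoting omission, we get

$$
\rho_N(\lambda|b)\le\Theta_k\,\varphi(\lambda_k-b_k)\,\rho_{N-1}(\lambda^{(k)}|b^{(k)}),\qquad
\Theta_k=\prod_{l\ne k}\frac{|\lambda_l-\lambda_k|}{|b_l-b_k|}. \tag{16}
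$$

We claim that $b_k$ and $\Theta_k$ are tight, simultaneously for all $k$ with $\lambda_k\in J$. Put

$$
\ell={\rm tr}\log(H-i)-{\rm tr}\log(B-i).
$$

Realize $W$ as a Hermitian Brownian motion $W_s$ at time $t$, and let $G_s=(B+W_s-i)^{-1}$. Itô's formula gives

$$
\ell=\int_0^t{\rm tr}(G_s\,dW_s)-\frac12\int_0^t({\rm tr}\,G_s)^2ds .
$$

The first integral has mean square $\int_0^t\langle{\rm Im\,tr}\,G_s\rangle ds$. By (4), therefore, $\langle|\ell|\rangle\le C$.

Next we use

$$
{\rm Im}\log(y-i)=\frac\pi2({\rm sgn}\,y-1)-\frac y{1+y^2}+O\Big(\frac1{1+y^2}\Big).
$$

It shows that the numbers of negative points in $\Lambda$ and in ${\cal B}$ differ by at most $C(|\ell|+|g_\Lambda(i)|+|g_{\cal B}(i)|)$. The number of levels between $0$ and $\lambda_k\in J$ is tight, hence so is the number of points of ${\cal B}$ between $0$ and $b_k$. Since ${\cal B}$ converges to a Poisson process, both $b_k$ and the inverse distance to its nearest neighbor are tight. Finally,

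$$
\Theta_k=e^{{\rm Re}\,\ell}\,\frac{|b_k-i|}{|\lambda_k-i|}\,\frac{\Pi(\lambda_k;\Lambda\setminus\lambda_k)}{\Pi(b_k;{\cal B}\setminus b_k)},
$$

and (11) proves the claim.

Given $\epsilon$, choose $K_0$ and then $K$ as follows. Outside an event of probability $\epsilon$, all these $k$ satisfy $|b_k|\le K_0$ and $\Theta_k\le K$, and $[-K_0,K_0]$ contains at most $K$ points of ${\cal B}$.

The point $b_j\in J$ that we delete need not be $b_k$. Up to a permutation, however, the matrix ensembles with sources $b^{(k)}$ and $b^{(j)}$ differ only in the mean of one Gaussian entry. By the Cauchy-Schwarz inequality, an event of probability $q$ in the second has probability at most $e^{(b_j-b_k)^2/2t}q^{1/2}$ in the first.

Let $q(b')$ be the probability that $(b',\lambda')\in U$ when $\lambda'$ has density $\rho_{N-1}(\cdot|b')$. Integrating (16) and summing over $k$ and $j$ gives

$$
Q_N({\cal R}^{-1}U)\le K'\Big\langle\sum_{j:\,b_j\in J}q(b^{(j)})^{1/2}\Big\rangle+\epsilon
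\le2K'|J|\,Q'_N(U)^{1/2}+\epsilon .
$$

Here $Q'_N$ is the law for a minor of size $N-1$. The last step uses independence of the unordered $b_j$ and Jensen's inequality.

For a fixed matrix index $j$, both $|a_j|$ and $|b_j|$ tend to infinity in probability. By (3), $g_\Lambda(z)-g_\nu(z)\to0$ in probability for every $z$. The imaginary parts of these functions determine the limiting configuration, so $Q'_N\to Q$. Criterion (10) now proves the assertion.

### Inserting a pair

Let ${\cal N}$ be the family of events that, almost surely, cannot be reached by deleting a pair. We have just shown that it contains the null events. In fact it contains no others.

The family is closed under countable unions, so it has a member of maximal probability. It is also closed under translations, so this member is translation invariant up to null sets. Such an event agrees almost surely with an event that is unaffected by finitely many points. For this standard fact, approximate it by local events with summable errors, translate these to infinity, and take their upper limit.

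The new event also lies in ${\cal N}$. But deleting a pair from any of its configurations leads back into it, and there is almost surely a pair to delete. Its probability is therefore zero.

Now let $Z$ be null. Consider the configurations for which a set of insertions $(b,\lambda)\in\mathbb R^2$ of positive Lebesgue measure leads into $Z$. By (R), applied to arbitrarily large intervals, deleting a pair and reinserting it uniformly almost surely avoids $Z$. These configurations thus form a member of ${\cal N}$, which is null. In other words, almost every insertion avoids $Z$.

Let $p_{n,m}$ be the conditional probabilities of the two numbers in $I$, given the exterior. The configurations whose actual numbers have $p_{n,m}=0$ form a null set, which deletions and insertions avoid. Hence, almost surely, $p_{n,m}>0$ implies $p_{n+1,m+1}>0$. If $n,m\ge1$, it also implies $p_{n-1,m-1}>0$. Together with (R) and the sum rule for $n-m$, this proves B.

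Events that involve $\Lambda$ alone are special cases of the above. For them, (R) still holds, and a pair deletion or insertion is the deletion or insertion of a single level. The same argument gives every $n\ge0$ positive conditional probability, given the exterior levels. This proves C. In the terminology of Holroyd and Soo [14], the spectrum is insertion and deletion tolerant.

We close this section with the nearest earlier results. The use of linear statistics of small variance, and of averages over many scales, comes from [1,4]. Lachièze-Rey [15] has developed it into general criteria for rigid moments in terms of the structure factor. Berezin [16] proved number rigidity for the critical processes of matrix products, which are closely related to Dyson's Brownian motion started from equidistant points. Suzuki [17] obtained rigidity results for the time marginals of infinite interacting Brownian motions, for a class of initial laws. These works do not treat the joint law of the RP diagonal and spectrum.

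For the RP model, Duits and Johansson [18] determined mesoscopic fluctuations when $t$ grows as a power of $N$. The general local law of Cipolloni, Erdős and Henheik [19] controls ${\rm tr}(H-z)^{-1}$, in our units, with error $\eta^{-1}$ up to small powers of $N$, for $\eta\ge N^\epsilon$. The sum rules (9) need the smaller error $\eta^{-2}$ at fixed $\eta$, together with the cancellation between scales in (6). To our knowledge, statements A–C are new.

## V. Conclusions

We have determined what the exterior of an energy interval reveals about its interior in the critical RP model. With the exact diagonal there are three rigid quantities, given explicitly by (9). For complex matrices, one remains when the diagonal of the GUE perturbation is unknown, and none remains for the spectrum alone. The two usual definitions of the model, with and without a diagonal in the perturbation, thus give the same spectrum but different information about it. Moreover, the number rigidity of the GUE is lost at every $c>0$, however small.

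We have not shown that the reconstruction error $O(1/\log L)$ is optimal. As for symmetry, statement A holds in both the orthogonal and the unitary class. We expect B and C to hold for real matrices too, but our deletion argument uses the determinant in (16), and we have proved them only for $\beta=2$.
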